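\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is the Quantum Query Speedup in Simulation Optimization Quadratic? Unknown Couplings and Mixture-Closed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum mean estimation gives a quadratic query speedup for smooth, strongly convex simulation optimization when a coupling of order $\kappa\in[0,1]$ between simulation runs is given. We show that the speedup can be larger when the coupling must be found. Suppose that outputs are bounded, that the algorithm may choose seeds, and that each pair of decisions has a coupling of order $\kappa$ somewhere in a known family of $M$ seed permutations. For fixed dimension and Lipschitz Hessians, $\cO(\varepsilon^{-(3-\kappa)/4}+(\log 2M)^{2/3}\varepsilon^{-1/2})$ quantum queries attain an expected objective gap of $\varepsilon$. For the reorderings or flips of a sufficiently large logarithmic number of seed bits, this exponent is optimal, whereas classical algorithms need $\Omega(\varepsilon^{-3/2})$ queries. Up to logarithms, the speedup at $\kappa=1$ is therefore cubic. For bit flips and objectives with only Lipschitz gradients, it is quartic. We also identify a general setting in which the speedup is exactly quadratic. For every compact, mixture-closed class of convex problems accessed through samplers, with a worst-case known linear cost, $N$ quantum queries and $N^2$ classical queries have the same minimax gap up to a factor polynomial in the dimension.

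\medskip\noindent\emph{Key words:} simulation optimization; common random numbers; synchronization; quantum query complexity; minimax rates
\end{abstract}

\section{Introduction}
Finite-difference methods optimize a stochastic system by comparing simulation runs at nearby decisions. Their efficiency depends on how these runs are coupled. Common random numbers (CRN) can reduce the variance of a comparison substantially (Glasserman and Yao 1992, Kleinman et al.\ 1999), provided that the runs are synchronized, so that each random input plays the same role in both.

Cao et al.\ (2026) combine coupling with quantum mean estimation. They say that a coupling has order $\kappa$ if the standard deviation of a paired difference is at most a constant times the $\kappa$th power of the distance between the decisions. For strongly convex objectives with Lipschitz Hessians in fixed dimension, they prove that an expected gap of $\varepsilon$ costs $\Theta(\varepsilon^{-(3-\kappa)/2})$ classical queries and $\Theta(\varepsilon^{-(3-\kappa)/4})$ quantum queries. Both methods receive the same coupling, and the speedup is quadratic for every $\kappa$.

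Whether this quadratic relation is unavoidable matters, because the overhead of error correction can erase a quadratic gain much more easily than a cubic or quartic one (Babbush et al.\ 2021). We show that the relation fails when a good coupling exists but is not known. A quantum algorithm can select a coupling from a very large family by examining superpositions of the outputs over all seeds. A classical algorithm, even one that chooses and replays seeds, may never see two matching runs. The quantum algorithm then gains from both mean estimation and variance reduction, and the classical algorithm gains from neither. In the other direction, we prove the quadratic relation for a broad range of sampling models.

\subsection{Related Work}
The classical accuracy exponents for independent noisy evaluations are due to Polyak and Tsybakov (1990), and Zhang et al.\ (2026) determine the dependence on dimension. Quantum speedups are known for stochastic gradients (Sidford and Zhang 2023), heavy-tailed gradient noise (Luo et al.\ 2026), and discrete simulation optimization (Hu and Hu 2026). The closest work is Cao et al.\ (2026). We reuse their geometric accuracy schedule, their conversion to a mean squared error guarantee, and their sinusoidal hard objectives.

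Finding a coupling is an approximate hidden shift problem. Query separations for hidden shifts and subgroups are well known (Simon 1997, Ettinger et al.\ 2004, Gavinsky et al.\ 2011), and a recent preprint treats random strings under independent noise (arXiv:2612.49354). Our classical lower bound uses Simon's collision argument, and our procedure for bit flips adapts Fourier sampling from this literature. In our problem the responses are arbitrary, the match is inexact, and the shift need not be identifiable. For general families we apply the threshold search of B\u adescu and O'Donnell (2021), which improves a subroutine of Aaronson (2018).

Our result on quadratic speedups builds on the modulus of continuity of Donoho and Liu (1991). Convex duality shows that this modulus determines the risk of estimating a linear functional over a convex model (Juditsky and Nemirovski 2009, Polyanskiy and Wu 2019). Belovs (2019) shows that the Hellinger distance also governs quantum testing of two distributions. A minimizer is not a linear functional, so these results do not apply directly. On the classical side, Chatterjee et al.\ (2016) use a local modulus for stochastic gradient oracles, and Chen et al.\ (2024) characterize interactive problems over convex models up to polynomial factors.

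\subsection{Main Contributions}
Our first contribution is a quantum algorithm that competes with the best coupling in a finite family (Theorem~\ref{thm:upper}). It requires bounded outputs and access to the seed. The best coupling may change arbitrarily from one pair of decisions to another. With Lipschitz Hessians, the algorithm attains the optimal complexity for a known coupling whenever $\log 2M=\cO(\varepsilon^{-3(1-\kappa)/8})$.

Our second contribution is a pair of lower bounds for permutation groups with large orbits (Theorem~\ref{thm:lower}). Classically, the promise of a good coupling does not improve the accuracy exponent at all. Table~\ref{tab} collects the bounds. When $\log M$ is polylogarithmic in $1/\varepsilon$, the speedup exceeds quadratic for every $\kappa>0$. These are worst-case query separations, and we make no claim about typical simulators.

Our third contribution concerns compact classes of convex problems that are closed under mixing and accessed through samplers. When a known linear cost may be added to the objective, the speedup is exactly quadratic, up to a factor polynomial in the dimension (Theorem~\ref{thm:law}). This result needs no smoothness, strong convexity, or particular form of noise, and it loses no logarithm in the budget.

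\begin{table}[ht]\centering\small
\caption{Queries for expected gap $\varepsilon$ with an unknown coupling, bounded outputs, and a strongly convex objective in fixed dimension. The lower bounds assume the orbit condition of Theorem~\ref{thm:lower}.}\label{tab}
\begin{tabular}{llcc}\toprule
Smoothness & Method & Upper bound & Lower bound\\\midrule
Lipschitz Hessian & Classical & $\cO(\varepsilon^{-3/2})$ & $\Omega(\varepsilon^{-3/2})$\\
 & Quantum & $\cO(\varepsilon^{-(3-\kappa)/4}+(\log 2M)^{2/3}\varepsilon^{-1/2})$ & $\Omega(\varepsilon^{-(3-\kappa)/4})$\\\addlinespace
Lipschitz gradient & Classical & $\cO(\varepsilon^{-2})$ & $\Omega(\varepsilon^{-2})$\\
 & Quantum, flips of $b$ bits & $\cO(b\log(2b)\,\varepsilon^{-(2-\kappa)/2})$ & $\Omega(\varepsilon^{-(2-\kappa)/2})$\\\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} describes the model and the algorithm. Sections~\ref{sec:rate} and~\ref{sec:lower} prove the upper and lower bounds for unknown couplings. Section~\ref{sec:law} treats mixture-closed models, and Section~\ref{sec:end} concludes. The appendix contains the proofs of Lemmas~\ref{lem:sync}--\ref{lem:stage}.

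\section{Gradient-Based Optimization and Quantum Synchronization}\label{sec:model}
Let $\cX\subset\R^d$ be compact and convex, and let $\cX^+$ be the set of points within distance one of $\cX$. A simulator is a function $Y:\cX^+\times\Xi\to[0,1]$, where the seed set $\Xi$ is finite. We minimize $f(x)=\E[Y(x,\xi)]$ over $\cX$, with $\xi$ uniform on $\Xi$, and write $f_*$ for the minimum.

A classical query chooses $(x,\xi)$ and receives $Y(x,\xi)$. A quantum query evaluates the same function reversibly in superposition. Both kinds of algorithm thus control the seed. Like Cao et al.\ (2026), we idealize arithmetic on real outputs. All query bounds are deterministic caps.

\subsection{Quantum Mean Estimation}
A sampler for a random variable is a unitary that prepares a state whose output register has the law of that variable. Controlled and inverse calls count as queries.

\begin{lemma}[Kothari and O'Donnell 2023, Theorem 1.1]\label{lem:ko}
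Given a sampler for a finitely valued random variable $Z$ and an integer $n\ge1$, a quantum algorithm uses $\cO(n)$ queries and returns $\widehat Z$ such that $|\widehat Z-\E Z|\le\sqrt{\Var Z}/n$ with probability at least $2/3$. The variance need not be known.
\end{lemma}

Classical averaging gives the same guarantee with $3n^2$ samples. In both cases, the median of $\cO(\log(2/\delta))$ repetitions fails with probability at most $\delta$.

\subsection{Finding a Coupling}
Let $\cG$ be a known family of $M$ permutations of $\Xi$. Each $\pi\in\cG$ defines a coupling $(\xi,\pi\xi)$, and the identity gives CRN. We use two examples on $\Xi=\{0,1\}^b$. The \emph{reorderings} permute the $b$ inputs, so $M=b!$. The \emph{bit flips} are the maps $\xi\mapsto\xi\oplus a$, which replace some inputs by their antithetic values, so $M=2^b$.

Fix two decisions, and write $u=Y(x,\cdot)$ and $v=Y(x',\cdot)$. For functions on $\Xi$, let $\norm{r}_2^2=\E[r(\xi)^2]$. Every difference $u-v\circ\pi$ has mean $f(x)-f(x')$, so the choice of $\pi$ affects only the variance.

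\begin{lemma}\label{lem:sync}
Suppose that $\min_{\pi\in\cG}\norm{u-v\circ\pi}_2\le s$, and let $\delta>0$. In each case below, a quantum algorithm returns, with probability at least $9/10$, a permutation $\widehat\pi\in\cG$ with $\norm{u-v\circ\widehat\pi}_2\le3\delta$.
\begin{enumerate}
\item[(a)] For any $\cG$ and $\delta\ge s$, it uses $\cO(\delta^{-2}\log^2 2M)$ queries.
\item[(b)] For bit flips and $\delta\ge5\sqrt b\,s$, it uses $\cO(\delta^{-1}b\log 2b)$ queries.
\end{enumerate}
\end{lemma}

The procedure in (a) may test all $M$ candidates, although it makes few queries. The procedure in (b) uses only $\poly(b)$ gates and arithmetic operations per query. Balancing the cost of synchronization against the cost of mean estimation gives the next lemma.

\begin{lemma}\label{lem:diff}
Given $s$ as in Lemma~\ref{lem:sync} and $\tau\in(0,1]$, a quantum algorithm estimates $f(x)-f(x')$ with mean squared error at most $\tau^2$ using
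\[
\cO\big(s/\tau+(\log 2M)^{2/3}\tau^{-2/3}\big)
\]
queries. For bit flips, $\cO\big(b\log(2b)\,(s/\tau+\tau^{-1/2})\big)$ queries suffice.
\end{lemma}

\subsection{Synchronized Finite Differences}
The optimization algorithm finds a new coupling for each finite difference.

\medskip\noindent\textbf{Algorithm 1.} The inputs are $x_0\in\cX$, a step size $\eta$, and sequences $(c_k,s_k,\tau_k)$. For $k=0,\ldots,K-1$, perform the following steps, and then return $x_K$.
\begin{enumerate}
\item For each coordinate vector $e_i$, apply Lemma~\ref{lem:diff} to the decisions $x_k\pm c_ke_i$ with parameters $s_k$ and $\tau_k$. Call the result $\widehat\mu_{k,i}$.
\item Set $g_k=(\widehat\mu_{k,i}/(2c_k))_{i\le d}$, and let $x_{k+1}$ be the Euclidean projection of $x_k-\eta g_k$ onto $\cX$.
\end{enumerate}

\section{Convergence Rate Analysis}\label{sec:rate}
We treat two orders of smoothness, $\beta\in\{2,3\}$. Cao et al.\ (2026) study $\beta=3$.

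\begin{assumption}\label{ass:f}
On $\cX^+$, the objective is $\rho$-strongly convex and has an $L_1$-Lipschitz gradient. If $\beta=3$, it also has an $L_2$-Lipschitz Hessian.
\end{assumption}

\begin{assumption}\label{ass:c}
There are known constants $\sigma\ge0$ and $\kappa\in[0,1]$ such that, for all $x,x'\in\cX^+$,
\[
\min_{\pi\in\cG}\Var[Y(x,\xi)-Y(x',\pi\xi)]\le\sigma^2\norm{x-x'}^{2\kappa}.
\]
\end{assumption}

The minimizing permutation is unknown. In this section and the next, implied constants may depend on $d,\rho,L_1,L_2,\sigma$, but not on $\varepsilon$, $\Xi$, or $\cG$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:f} and~\ref{ass:c}, for every $\varepsilon\in(0,1)$, Algorithm~1 with suitable parameters attains $\E[f(x_K)-f_*]\le\varepsilon$ using
\[
\cO\Big(\varepsilon^{-\frac{\beta-\kappa}{2\beta-2}}+(\log 2M)^{2/3}\,\varepsilon^{-\frac{\beta}{3\beta-3}}\Big)
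\]
quantum queries. For bit flips, $\cO\big(b\log(2b)\,\varepsilon^{-(\beta-\kappa)/(2\beta-2)}\big)$ queries suffice. With classical averaging in Step~1, $\cO(\varepsilon^{-\beta/(\beta-1)})$ queries suffice.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\eta=1/L_1$ and $\varepsilon_k=(1-\rho\eta/2)^k$, and choose
\[
c_k=\varepsilon_k^{1/(2\beta-2)},\qquad \tau_k=c_k^\beta,\qquad s_k=2(\sigma+1+L_1)c_k^\kappa.
\]
Since $0\le f\le1$ on $\cX^+$, we have $\norm{\nabla f}\le1+L_1/2$ on $\cX$. Hence $|f(x+ce_i)-f(x-ce_i)|\le2(1+L_1)c$ for $x\in\cX$ and $c\le1$. Together with Assumption~\ref{ass:c}, this shows that $s_k$ is a valid bound in Lemma~\ref{lem:diff}.

A centered difference quotient has bias at most $L_1c_k/2$, and at most $L_2c_k^2/6$ when $\beta=3$. Its estimation error has root mean square at most $\tau_k/(2c_k)$. Thus $\E\norm{g_k-\nabla f(x_k)}^2\le C\varepsilon_k$ for a constant $C$.

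Smoothness, the projection inequality, and Young's inequality give, for every $y\in\cX$,
\[
f(x_{k+1})\le f(x_k)+\ip{\nabla f(x_k)}{y-x_k}+\frac{\norm{y-x_k}^2}{2\eta}+\frac\eta2\norm{g_k-\nabla f(x_k)}^2.
\]
Take $y=x_k+\rho\eta(x_*-x_k)$, where $x_*$ is the minimizer. Strong convexity yields
\[
\E[f(x_{k+1})-f_*]\le(1-\rho\eta)\,\E[f(x_k)-f_*]+C\eta\varepsilon_k/2.
\]
By induction, $\E[f(x_k)-f_*]\le\max\{1,C/\rho\}\varepsilon_k$. Let $K$ be the first index at which this bound is at most $\varepsilon$.

Iteration $k$ uses $\cO(c_k^{\kappa-\beta}+(\log 2M)^{2/3}c_k^{-2\beta/3})$ quantum queries. For bit flips it uses $\cO(b\log(2b)c_k^{\kappa-\beta})$, because $\beta/2\le\beta-\kappa$. Classical averaging uses $\cO(c_k^{-2\beta})$ queries. Each bound grows geometrically in $k$, and $c_K=\Theta(\varepsilon^{1/(2\beta-2)})$. Summing over $k<K$ proves the three claims.
\end{proof}

For $\beta=3$, the search term is $(\log 2M)^{2/3}\varepsilon^{-1/2}$. Its exponent never exceeds $(3-\kappa)/4$, and it is strictly smaller when $\kappa<1$.

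\section{Query Lower Bounds}\label{sec:lower}
The next theorem shows that a classical algorithm cannot exploit Assumption~\ref{ass:c} when a typical seed has many possible partners.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $\beta\in\{2,3\}$, and $\kappa\in[0,1]$. Let $\cX$ be the unit ball, $\rho=1/32$, and $L_1=L_2=\sigma=1$, and let $\varepsilon$ be sufficiently small. Suppose that $\cG$ is a group and that at least half of the seeds lie in orbits of size at least $\varepsilon^{-4}$. If an algorithm makes at most $N$ queries and has expected gap at most $\varepsilon$ on every simulator satisfying Assumptions~\ref{ass:f} and~\ref{ass:c}, then
\[
N=\Omega\big(\varepsilon^{-\frac{\beta}{\beta-1}}\big)\ \text{ if it is classical},\qquad
N=\Omega\big(\varepsilon^{-\frac{\beta-\kappa}{2\beta-2}}\big)\ \text{ if it is quantum}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
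Choose $\ell\le1$ with $4096\,\varepsilon\le\ell^{2\beta-2}\le8192\,\varepsilon$. For $\nu\in\{-1,1\}$, define
\[
f_0(x)=\frac12+\frac{\norm x^2}{32},\qquad h(x)=\frac{\ell^\beta}{32}\sin\frac{\ip{e_1}{x}}{\ell},\qquad f_\nu=f_0+\nu h.
\]
The Hessian of $f_\nu$ lies between $I/32$ and $3I/32$, and it is $(1/32)$-Lipschitz when $\beta=3$. Thus Assumption~\ref{ass:f} holds.

We have $f_1+f_{-1}\ge1$ everywhere. Evaluating at $-\nu\ell^{\beta-1}e_1/4$ gives $\min_\cX f_\nu\le1/2-\ell^{2\beta-2}/512$. The two gaps therefore sum to at least $16\varepsilon$ at every point. Guess the sign for which the returned decision has the smaller gap. By Markov's inequality, this guess is wrong with probability at most $1/8$ whenever the objective is $f_\nu$ plus a constant.

\emph{Classical queries.} Let $\Xi'$ be the union of the orbits of size at least $\varepsilon^{-4}$, and put $p=|\Xi'|/|\Xi|\ge1/2$. Draw a table $W$ on $\Xi'$ with independent entries of density $4\cos^2(2\pi w)$ on $[-1/4,1/4]$. Partition $\cX^+$ into finitely many cells of diameter at most $r$. Draw an independent uniform element of $\cG$ for each cell, and let $\pi_x$ be the element for the cell containing $x$. Set
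\[
Y(x,\xi)=f_0(x)+\mathbf 1\{\xi\in\Xi'\}\,\big[\nu h(x)/p+W(\pi_x\xi)\big].
\]
Every realization takes values in $[0,1]$, and its objective is $f_\nu$ plus a constant. Under the coupling $\pi_{x'}^{-1}\pi_x$, the table entries cancel. The remaining variance is at most $|h(x)-h(x')|^2\le\norm{x-x'}^{2\kappa}$, so Assumption~\ref{ass:c} holds.

Compare this random simulator with an ideal experiment in which $W(\pi_x\xi)$ is replaced by a fresh independent variable for each distinct query $(x,\xi)$. The ideal transcript does not depend on $r$ or on the permutations. The two experiments can be coupled to agree until two distinct queries use the same table entry.

Distinct queries at the same decision use different entries. Two queries in different cells use the same entry with probability at most $\varepsilon^4$, because $\pi_x\xi$ is uniform on the orbit of $\xi$. The probability that the ideal transcript contains two distinct decisions within distance $r$ tends to zero with $r$. Hence, for each $\nu$, the real and ideal transcripts have total variation distance at most $N^2\varepsilon^4/2+o(1)$ as $r\to0$.

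Write $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. The square root of the noise density has a derivative of $L^2$ norm $2\pi$. Changing $\nu$ shifts an ideal answer by at most $\ell^\beta/8$, so the two answer laws satisfy $H\le\ell^\beta$. Conditioning successively on the history shows that the two ideal transcripts have affinity $1-H^2/2\ge(1-\ell^{2\beta}/2)^N$. Their total variation distance is therefore at most $\sqrt N\ell^\beta$. The guess above requires distance at least $3/4$ between the real transcripts. Letting $r\to0$ gives
\[
3/4\le\sqrt N\,\ell^\beta+N^2\varepsilon^4.
\]
Since $\beta/(\beta-1)\le2$, the classical bound follows.

\emph{Quantum queries.} Put $\gamma=\ell^{\beta-\kappa}$. The permitted values of $\gamma$ fill an interval of length $\Omega(\varepsilon)$, and $|\Xi|\ge\varepsilon^{-4}$. We can thus choose $\ell$ so that $(1+\gamma)|\Xi|/2$ is an integer. For a table $Z:\Xi\to\{-1,1\}$ with mean $\nu\gamma$, let
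\[
Y(x,\xi)=f_0(x)+h(x)Z(\xi)/\gamma.
\]
This simulator takes values in $[0,1]$ and has objective $f_\nu$. Under the identity coupling, a paired difference has standard deviation at most $\ell^\kappa\min\{2,\norm{x-x'}/\ell\}/32\le\norm{x-x'}^\kappa$. Each simulator query can be implemented with two queries to $Z$. Distinguishing sign tables of mean $\gamma$ from those of mean $-\gamma$ with error at most $1/3$ takes $\Omega(1/\gamma)$ quantum queries (Nayak and Wu 1999). This proves the quantum bound.
\end{proof}

Bit flips satisfy the orbit condition when $2^b\ge\varepsilon^{-4}$. Reorderings have $b+1$ orbits and satisfy it when $2^b\ge2(b+1)\varepsilon^{-4}$. In both cases we can take $b=\Theta(\log(1/\varepsilon))$. Some growth of $\Xi$ is necessary, since a fixed seed set can be enumerated.

For these two families and $\beta=3$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine both minimax exponents. Their ratio is $6/(3-\kappa)$, which equals $3$ at $\kappa=1$. For bit flips and $\beta=2$, the ratio is $4/(2-\kappa)$, which equals $4$ at $\kappa=1$.

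\section{Quadratic Speedups for Mixture-Closed Models}\label{sec:law}
We now consider algorithms that choose an experiment but do not control its seed. Assumptions~\ref{ass:f} and~\ref{ass:c} are no longer imposed.

Let $\cX\subset\R^d$ be compact and convex with nonempty interior, and let $\mathcal E$ be any set of experiments. An experiment may be a single run, a coupled difference, or a gradient estimate. Each experiment has a compact metric output space; unbounded real outputs are placed in $[-\infty,\infty]$. An instance $P$ consists of an objective $f_P$ and an output law $P_e$ for each $e\in\mathcal E$.

A classical query returns an independent draw from a chosen $P_e$. A quantum query calls a sampler for $P_e$, controlled by a register that holds $e$. The algorithm must work for all samplers with the prescribed output laws.

\begin{assumption}\label{ass:mix}
The known class $\cP$ is closed under convex combinations, taken simultaneously in the objective and all output laws. It is compact in the topology of pointwise convergence of objectives and weak convergence of each output law. Its objectives are convex, continuous, and uniformly bounded.
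\end{assumption}

A convex combination corresponds to tossing a coin in each experiment to choose between two simulators. This operation preserves derivative bounds, strong convexity, and moment bounds under a given coupling. For example, Assumption~\ref{ass:mix} covers convex objectives with fixed bounds on their values and Lipschitz constants, observed through unbiased paired differences whose $q$th absolute moments are at most $\sigma^q\norm{x-x'}^{q\kappa}$, for any $q>1$.

Let $\mathcal R_C(N)$ and $\mathcal R_Q(N)$ be the classical and quantum values of
\[
\sup_{p\in\R^d}\ \inf_{\text{algorithms}}\ \sup_{P\in\cP}\ \E\big[f_P(\widehat x)+\ip p{\widehat x}-V_p(f_P)\big],
\qquad V_p(f)=\min_{x\in\cX}\{f(x)+\ip px\},
\]
where the algorithm knows the linear cost $p$, makes at most $N$ queries, and returns $\widehat x\in\cX$. Let $H(P,Q)=\sup_eH(P_e,Q_e)\le\sqrt2$, and define
\[
D(f,g)=\sup_p\big[2V_p(\tfrac{f+g}2)-V_p(f)-V_p(g)\big],\qquad
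\omega(t)=\sup\{D(f_P,f_Q):H(P,Q)\le t\}.
\]
For each $p$, the expression in brackets is the smallest possible sum of the two gaps at a common decision. This is the discrepancy used by Agarwal et al.\ (2012).

\begin{theorem}\label{thm:law}
There is an absolute constant $a$ such that, under Assumption~\ref{ass:mix} and for every integer $N\ge1$, both $\mathcal R_Q(N)$ and $\mathcal R_C(N^2)$ lie between $\omega(1/N)/256$ and $(2d)^a\,\omega(1/N)$. In particular, for a fixed class and $\alpha>0$, $\mathcal R_C(N)=\Theta(N^{-\alpha})$ if and only if $\mathcal R_Q(N)=\Theta(N^{-2\alpha})$.
\end{theorem}

The proof reduces optimization to a weak form of finite-difference estimation. Given $x\pm v\in\cX$, call $S$ a \emph{bracket} for $F$ at $(x,v)$ with tolerance $\zeta$ if
\[
F(x)-F(x-v)-\zeta\ \le\ S\ \le\ F(x+v)-F(x)+\zeta.
\]
Adding $\ip pv$ turns a bracket for $f_P$ into one for $f_P+\ip p\cdot$.

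\begin{lemma}\label{lem:scale}
Under Assumption~\ref{ass:mix}, $\omega(\lambda t)\le4\lambda^4\omega(t)$ for all $t>0$ and $\lambda\ge1$.
\end{lemma}

\begin{lemma}\label{lem:bracket}
Under Assumption~\ref{ass:mix}, let $t>0$, $\zeta>\omega(t)$, and $x\pm v\in\cX$. A bracket for $f_P$ at $(x,v)$ with tolerance $\zeta$ can be found with probability at least $1-\delta$ using $\cO(t^{-2}\log(2/\delta))$ classical or $\cO(t^{-1}\log(2/\delta))$ quantum queries, with absolute constants. If $t\ge\sqrt2$, no query is needed.
\end{lemma}

For a continuous convex $F$ on $\cX$, write $\gap(x)=F(x)-\min_\cX F$ and $\cX_\Delta=\{x\in\cX:\gap(x)\le\Delta\}$. Call a nondegenerate simplex $T$ \emph{$\Delta$-good} if $T\subseteq\cX_\Delta$ and the barycentric coordinates of $T$ are at most $40$ in absolute value on $\cX_\Delta$.

\begin{lemma}\label{lem:stage}
There is an absolute constant $a_0$ such that the following holds with $A=(2d)^{a_0}$. Given a simplex $T\subseteq\cX$, $\Delta>0$, and $\delta\in(0,1)$, a randomized procedure requests at most $A\log(2/\delta)$ brackets and returns a simplex in $\cX$. If $T$ is $\Delta$-good and all brackets have tolerance $\Delta/A$, the result is $(\Delta/2)$-good with probability at least $1-\delta$.
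\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Lower bounds.} Fix $p$ and two instances with $H(P,Q)\le t=1/(2N)$. The affinity argument in Section~\ref{sec:lower} shows that transcripts of $N^2$ classical queries have total variation distance at most $Nt=1/2$.

For quantum queries, let the samplers prepare the square roots of the output densities. Obtain the sampler for $Q_e$ from that for $P_e$ by rotating in the plane of these two vectors. The two unitaries then differ by at most $t$ in operator norm. Replacing the queries one at a time (Bennett et al.\ 1997) again bounds the output distance by $Nt=1/2$.

In both cases, the two expected gaps sum to at least half of $2V_p((f_P+f_Q)/2)-V_p(f_P)-V_p(f_Q)$. Both risks are therefore at least $\omega(t)/4$, which is at least $\omega(1/N)/256$ by Lemma~\ref{lem:scale}.

\emph{The algorithm.} Fix $p$ and let $F=f_P+\ip p\cdot$. For $t>0$ and $\zeta>4\omega(t)$, set $t_k=2^{k/4}t$ and $\Delta_k=2^kA\zeta$. Lemma~\ref{lem:scale} gives $\omega(t_k)<\Delta_k/A$. At level $k$, we use Lemma~\ref{lem:bracket} with parameter $t_k$ and tolerance $\Delta_k/A$.

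Choose $K$ so that $\Delta_K$ bounds all gaps for all instances. A simplex $T_K$ of maximum volume in $\cX$ has barycentric coordinates in $[-1,1]$ on $\cX$, so it is $\Delta_K$-good. For $k=K,\ldots,1$, apply Lemma~\ref{lem:stage} to $T_k$ at level $k$ to obtain $T_{k-1}$. Let $z_k$ be the centroid of $T_k$.

A second pass limits the loss caused by a failure. Put $y_0=z_0$. For $k=1,\ldots,K$, let $\theta_k=4^{-k}$ and $m_k=(1-\theta_k)y_{k-1}+\theta_kz_k$. Request a level-$k$ bracket $S_k$ at $(m_k,y_{k-1}-m_k)$. Set $y_k=m_k$ if $S_k\le2\Delta_k$, and set $y_k=z_k$ otherwise. Return $y_K$.

\emph{Expected gap.} Say that level $k$ fails if one of its answers is not a valid bracket, or if $T_k$ is $\Delta_k$-good but $T_{k-1}$ is not $\Delta_{k-1}$-good. Choose the confidence parameters so that this has probability at most $16^{-k}$. Let $J$ be the largest failing level, with $J=0$ if none fails. Then $\gap(z_k)\le\Delta_k$ for $k\ge J$. We claim that, for $k>J$,
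\begin{equation}\label{eq:safe}
\gap(y_k)\le\gap(y_{k-1})+\theta_k\Delta_k\qquad\text{and}\qquad\gap(y_k)\le3\Delta_k/\theta_k.
\end{equation}
If $S_k>2\Delta_k$, then $F(y_{k-1})-F(m_k)>\Delta_k$. Hence $\gap(y_{k-1})>\Delta_k\ge\gap(z_k)$, and both bounds hold. If $S_k\le2\Delta_k$, convexity gives the first bound. In this case the backward difference at $m_k$ is at most $3\Delta_k$. Monotonicity of slopes gives $F(m_k)-F(z_k)\le3\Delta_k(1-\theta_k)/\theta_k$, which implies the second bound.

We have $\sum_{k\ge1}\theta_k\Delta_k\le\Delta_0$. Thus \eqref{eq:safe} gives $\gap(y_K)\le2\Delta_0$ if $J=0$, and $\gap(y_K)\le(1+3\cdot8^{J+1})\Delta_0$ if $0<J<K$. The latter bound also holds for $J=K$, since all gaps are at most $\Delta_K$. Therefore
\[
\E[\gap(y_K)]\le2\Delta_0+24\Delta_0\sum_{j\ge1}8^j16^{-j}=26A\zeta.
\]

\emph{Query count.} Level $k$ uses at most $\poly(d)k^2/t_k$ quantum or $\poly(d)k^2/t_k^2$ classical queries. The sums over $k$ converge. Hence the totals are at most $A'/t$ and $(A'/t)^2$, where $A'\ge1$ is polynomial in $d$ and independent of $K$ and $p$. Take $t=A'/N$ and let $\zeta\downarrow4\omega(t)$. By Lemma~\ref{lem:scale}, both risks are at most $416A(A')^4\omega(1/N)$.
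\end{proof}

Theorem~\ref{thm:law} counts queries only, and we have not optimized the exponent $a$. The setting of Theorems~\ref{thm:upper} and~\ref{thm:lower} differs from it in two ways. The algorithm controls the seed, and a mixture of simulators that need different couplings may have no good coupling in $\cG$.

\section{Conclusions}\label{sec:end}
For compact, mixture-closed sampling models with convex objectives and a worst-case known linear cost, quantum access doubles the minimax convergence exponent in fixed dimension. With bounded outputs, seed access, and an unknown coupling, it can triple or quadruple that exponent, because a quantum algorithm can find variance reduction that is unavailable classically.

Two questions remain open. For $\beta=2$ and $\kappa>2/3$, our bounds match for bit flips but not for arbitrary families. We also do not know whether reorderings can be synchronized with a number of gates comparable to the number of queries.

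\appendix
\section{Proofs of Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:sync}]
If $\delta\ge1$, any permutation works. Assume that $\delta<1$.

(a) We use the following case of quantum threshold search (B\u adescu and O'Donnell 2021). Let $E_1,\ldots,E_M$ be known projectors, and let $|\phi\rangle$ be an unknown state with $\max_j\langle\phi|E_j|\phi\rangle\ge1/2$. Then $\cO(\log^2 2M)$ copies of $|\phi\rangle$ suffice to find, with probability at least $9/10$, an index $j$ with $\langle\phi|E_j|\phi\rangle\ge1/4$.

By computing and uncomputing the outputs, a constant number of queries prepares
\[
|\psi\rangle=(2|\Xi|)^{-1/2}\sum_{\xi}\big(e^{\mathrm iu(\xi)}|0,\xi\rangle+e^{\mathrm iv(\xi)}|1,\xi\rangle\big).
\]
This state does not depend on the candidate coupling. Let $\Pi_\pi$ project onto the span of the vectors $|0,\xi\rangle-|1,\pi\xi\rangle$. Since $|u-v\circ\pi|\le1$,
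\[
q_\pi:=\langle\psi|\Pi_\pi|\psi\rangle=\E\sin^2\frac{u(\xi)-v(\pi\xi)}2\in\Big[\tfrac15\norm{u-v\circ\pi}_2^2,\ \tfrac14\norm{u-v\circ\pi}_2^2\Big].
\]
Take $n=\lceil\delta^{-2}\rceil\le2\delta^{-2}$, $|\phi\rangle=|\psi\rangle^{\otimes n}$, and $E_\pi=(I-\Pi_\pi)^{\otimes n}$. The promised permutation satisfies $(1-q_\pi)^n\ge1-n\delta^2/4\ge1/2$. Threshold search returns $\widehat\pi$ with $(1-q_{\widehat\pi})^n\ge1/4$. Hence $\norm{u-v\circ\widehat\pi}_2^2\le5(\log4)/n\le9\delta^2$. It uses $\cO(n\log^2 2M)$ queries.

(b) Let $r_a(\xi)=u(\xi)-v(\xi\oplus a)$, and fix $a_*$ with $\norm{r_{a_*}}_2\le s$. Four queries prepare a state whose flagged part is $2^{-b/2}\sum_\xi r_a(\xi)|\xi\rangle$. This part has norm $\norm{r_a}_2$. With $\cO(1/\delta)$ queries, amplitude estimation finds the norm to within $\delta/2$. If the norm is at least $\delta$, amplitude amplification prepares the normalized flagged state at the same cost and signals success. Each operation succeeds with probability at least $2/3$ (Brassard et al.\ 2002). We repeat each $\cO(\log 2b)$ times, so that all of them succeed over $b+1$ rounds with probability at least $19/20$.

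Maintain a linear system over $\mathbb F_2$ in an unknown $y$, initially empty. In each round, choose a solution $a$ and estimate $\norm{r_a}_2$. If the estimate is at most $3\delta/2$, return $a$; then $\norm{r_a}_2\le2\delta$. Otherwise $\norm{r_a}_2\ge\delta$. Prepare the flagged state, apply Hadamard gates, and measure a frequency $k$. Add the equation $k\cdot y=k\cdot a+1$.

The frequency $k$ has probability $\widehat r_a(k)^2/\norm{r_a}_2^2$, where $\widehat r_a(k)=\widehat u(k)-(-1)^{k\cdot a}\widehat v(k)$ is the Fourier coefficient. If $k\cdot a=k\cdot a_*$, then $\widehat r_a(k)=\widehat r_{a_*}(k)$. By Parseval's identity, the new equation excludes $a_*$ with probability at most $s^2/\delta^2\le1/(25b)$. It always excludes $a$, so otherwise it lowers the dimension of the solution space by one.

After $b$ such rounds only $a_*$ remains, and the next test stops. The total failure probability is at most $1/20+1/25<1/10$. If the system becomes inconsistent or $b+1$ rounds pass, return an arbitrary flip.
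\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Write $\mu=f(x)-f(x')\in[-1,1]$. To estimate $\mu$ within $\alpha\in(0,1]$, apply Lemma~\ref{lem:sync}, and then apply Lemma~\ref{lem:ko} to $u-v\circ\widehat\pi$ with $n=\lceil3\delta/\alpha\rceil$ and confidence $9/10$. The result is accurate with probability at least $4/5$. Choose $\delta=\max\{s,(\alpha\log^2 2M)^{1/3}\}$ in general, and $\delta=\max\{5\sqrt b\,s,\sqrt\alpha\}$ for bit flips. The cost is then bounded by the expressions in the lemma with $\alpha$ in place of $\tau$.

We obtain a mean squared error bound by nested clipping, following Cao et al.\ (2026, Lemma~1). Let $J=\lceil\log_2(2/\tau)\rceil$. For $1\le j\le J$, a median of $\cO(J-j+1)$ repetitions gives $U_j$ with $\mathbb P(|U_j-\mu|>2^{-j})\le16^{-(J-j+1)}$. Set $\mu_0=0$, and let $\mu_j$ be the point nearest to $U_j$ within distance $2^{1-j}$ of $\mu_{j-1}$.

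If no estimate fails, then $|\mu_j-\mu|\le2^{-j}$ for all $j$. If the first failure is at $j$, then $|\mu_J-\mu|\le6\cdot2^{-j}$. Thus
\[
\E(\mu_J-\mu)^2\le4^{-J}+36\sum_{j\le J}4^{-j}16^{-(J-j+1)}\le4\cdot4^{-J}\le\tau^2.
\]
The cost bound for one repetition grows geometrically in $j$, so the total has the order of the last stage.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Fix $p$, suppose that $H(P,Q)\le\lambda t$, and let $n=\lceil\lambda^2\rceil$. For $0\le j\le2n$, put $P^j=(1-\frac j{2n})P+\frac j{2n}Q$ and $\phi_j=V_p(f_{P^j})$. The pair $(P^{j-1},P^{j+1})$ is a mixture of $(P,Q)$, with weight $1/n$, and a pair of identical instances. Joint convexity of $H^2$ gives $H(P^{j-1},P^{j+1})\le t$. Hence $2\phi_j-\phi_{j-1}-\phi_{j+1}\le\omega(t)$, and
\[
2\phi_n-\phi_0-\phi_{2n}=\sum_{j=1}^{2n-1}\min\{j,2n-j\}\,(2\phi_j-\phi_{j-1}-\phi_{j+1})\le n^2\omega(t)\le4\lambda^4\omega(t).\qedhere
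\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
Put $B_P^-=f_P(x)-f_P(x-v)$ and $B_P^+=f_P(x+v)-f_P(x)$. We first show that
\begin{equation}\label{eq:cross}
B_P^--B_Q^+\le D(f_P,f_Q).
\end{equation}
If $x$ is interior, let $-p$ be a subgradient of $(f_P+f_Q)/2$ at $x$. The minimum defining $V_p((f_P+f_Q)/2)$ is then attained at $x$. Bounding $V_p(f_P)$ at $x-v$ and $V_p(f_Q)$ at $x+v$ gives \eqref{eq:cross}. For boundary points, contract the three points toward an interior point and use continuity. If $t\ge\sqrt2$, then \eqref{eq:cross} shows that $S=\sup_PB_P^-$ is a bracket for every instance.

Now let $t<\sqrt2$. For an experiment $e$ and a continuous function $Z$ of its output, define
\[
L_Z(P,Q)=2\E_PZ-\E_PZ^2-2\E_QZ-\E_QZ^2.
\]
Continuous functions are dense in $L^2(P_e+Q_e)$, so the supremum over $Z$ equals $\int(dP_e-dQ_e)^2/(dP_e+dQ_e)\ge H^2(P_e,Q_e)$. Consider the continuous affine functions $\zeta-B_P^-+B_Q^+$ and $L_Z(P,Q)-t^2$ on $\cP\times\cP$. The first is positive when $H(P,Q)\le t$, by \eqref{eq:cross}. One of the others is positive when $H(P,Q)>t$.

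By compactness, finitely many of these functions suffice. Separating their joint range from the nonpositive orthant gives a convex combination that is positive everywhere. The first function has positive weight in it, because $L_Z(P,P)\le0$. Use the other weights to choose an experiment and its statistic at random, and call the resulting random variable $Z$. If those weights all vanish, take $Z=0$. For some $\lambda\ge0$ and all $P,Q$, we obtain
\[
B_P^--B_Q^+<\zeta+\lambda\big(L_Z(P,Q)-t^2\big).
\]
The inequality has a uniform margin, so we may round $Z$ to finitely many values.

Move the terms involving $P$ to one side and those involving $Q$ to the other, and choose a constant $c$ between the two sides. For every $P$,
\[
B_P^--\frac\zeta2+\lambda\Big(\E_PZ^2+\frac{t^2}2\Big)\ \le\ c+2\lambda\E_PZ\ \le\ B_P^++\frac\zeta2-\lambda\Big(\E_PZ^2+\frac{t^2}2\Big).
\]
One query implements a sampler for $Z$. By Lemma~\ref{lem:ko} or classical averaging, followed by a median, we find $\widehat Z$ at the stated cost and confidence with
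\[
2|\widehat Z-\E_PZ|\le t\sqrt{\E_PZ^2}\le\E_PZ^2+t^2/4.
\]
Then $S=c+2\lambda\widehat Z$ is the required bracket.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Rescale $F$ so that $\Delta=1$. Choose affine coordinates in which $T$ is regular, centered at $0$, and has inradius $1$. Brackets are unaffected by this change of coordinates. With $\mathbb B$ the unit ball, we have $\mathbb B\subseteq T\subseteq\cX_1\subseteq40d(d+1)\mathbb B$.

Let $G=F-F(0)$ on $\cX$ and $G=\infty$ elsewhere, and write $G_*=\min G\in[-1,0]$. Since $G\le1$ on $\mathbb B$ and $G(0)=0$, convexity gives $G(y)\ge-\norm y$.

\emph{A Lipschitz surrogate.} We use a radial construction in the spirit of Renegar (2016):
\[
\Phi(x)=\min_{0<\theta\le1}\frac{G(\theta x)+31}{\theta}-31,\qquad \mathcal K_s=\{x:\Phi(x)\le G_*+s\}.
\]
As a partial minimum of a perspective function, $\Phi$ is convex. It satisfies $G_*\le\Phi\le G$, so $\min\Phi=G_*$ and $\cX_s\subseteq\mathcal K_s$. Taking $\theta=1/\max\{1,\norm x\}$ gives $\Phi(x)+31\le32\max\{1,\norm x\}$. Hence $\Phi$ is $32$-Lipschitz.

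Let $x\in\mathcal K_s$ with $s\le1$. The minimizing $\theta$ is at least $30/32$ and satisfies $\theta x\in\cX_s$. Since $0\in\cX_1$, it follows that
\begin{equation}\label{eq:levels}
\tfrac{15}{16}\mathcal K_s\subseteq\cX_{s+1/16},\qquad \mathcal K_1\subseteq R\mathbb B,\qquad R=100d^2.
\end{equation}

\emph{Evaluating $\Phi$.} Let $\norm x\le2R$ and $n\ge12R$, and suppose that brackets have tolerance at most $n^{-2}$. Put $w_j=jx/n$. For each $1\le j<n$ with $w_{j+1}\in\cX$, request a bracket at $(w_j,x/n)$, and let $\Sigma_j$ be the sum of the first $j$ answers. Telescoping and $G(w_1)\ge-2R/n$ give
\[
G(w_j)-1/n\le\Sigma_j\le G(w_{j+1})+3R/n.
\]
Set $\widehat\Phi(x)=\min_j(\Sigma_j+31)n/j-31$. The left inequality gives $\widehat\Phi+31\ge(1-1/n)(\Phi+31)$.

For the other direction, note that $\Phi(x)+31\le64R$, so the minimizing $\theta$ is at least $1/(3R)$. Take $j=\lfloor\theta n\rfloor-1$. Then $j/n\ge\theta(1-6R/n)$. Convexity, $G(0)=0$, and $G\ge-1$ give $G(w_{j+1})\le G(\theta x)+3R/n$. Therefore
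\[
\widehat\Phi(x)+31\le\frac{G(\theta x)+31+6R/n}{\theta(1-6R/n)}.
\]
Thus $|\widehat\Phi-\Phi|=\cO(R^2/n)$. For any $\alpha\in(0,1)$, a choice $n=\cO(R^2/\alpha)$ makes the evaluation error at most $\alpha$.

\emph{Minimizing $\Phi$.} Let $\mathcal C\subseteq R\mathbb B$ be known, nonempty, closed, and convex. Take $\alpha\le\gamma=10^{-5}$, and let $\Phi_\gamma$ be the average of $\Phi$ over balls of radius $\gamma$. For $U$ uniform on the unit sphere, $(d/\gamma)[\Phi(x+\gamma U)-\Phi(x)]U$ has mean $\nabla\Phi_\gamma(x)$ (Flaxman et al.\ 2005). Replacing $\Phi$ by $\widehat\Phi$ changes this vector by at most $2d\alpha/\gamma$ and leaves its norm at most $34d$.

Run $m$ projected gradient steps on $\mathcal C$ with these vectors and step size $2R/(34d\sqrt m)$. By the standard regret bound, the average iterate has expected excess over $\min_{\mathcal C}\Phi$ at most
\[
68Rd/\sqrt m+4Rd\alpha/\gamma+64\gamma.
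\]
This is at most $1/200$ for suitable $m=\cO(R^2d^2)$ and $\alpha=\Omega(1/(Rd))$. By Markov's inequality, a run has excess at most $1/100$ with probability at least $1/2$. Repeat the run and keep the point with the smallest $\widehat\Phi$. Its excess is at most $1/32$, except with probability exponentially small in the number of runs.

\emph{Building the simplex.} We use the vertex-exchange method of Awerbuch and Kleinberg (2008). Find an approximate minimizer $z$ over $R\mathbb B$, and start with $T'=z+(T-z)/4\subseteq\mathcal K_{3/8}$. Let $\lambda_0,\ldots,\lambda_d$ be the barycentric coordinates of the current $T'$. Approximately minimize $\Phi$ over each nonempty set $\{x\in R\mathbb B:\pm\lambda_i(x)\ge2\}$. If a resulting point $y$ satisfies $\widehat\Phi(y)\le\widehat\Phi(z)+1/4$, replace vertex $i$ by $y$ and start the tests again.

An accepted point lies in $\mathcal K_{3/8}$, because $1/32+1/4+2\alpha\le3/8$. Each exchange at least doubles the volume of $T'\subseteq R\mathbb B$, so there are at most $d\log_2(4R)$ exchanges. At termination, $|\lambda_i|\le2$ on $\mathcal K_{1/8}$, because $1/4-2\alpha-1/32>1/8$.

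If $x_*$ minimizes $\Phi$ and $x\in\mathcal K_1$, then $x_*+(x-x_*)/8\in\mathcal K_{1/8}$. Hence $|\lambda_i(x)|\le8\cdot2+7\cdot2=30$. Return $\frac{15}{16}T'$, which lies in $\cX_{1/2}$ by \eqref{eq:levels}. Its barycentric coordinates at $x\in\cX_{1/2}$ are $\frac{16}{15}\lambda_i(x)-\frac1{15}\lambda_i(0)$, which are at most $34$ in absolute value. It is therefore $(1/2)$-good.

The number of minimizations and the values of $m$ and $n$ are polynomial in $d$, whatever the answers are. A union bound gives the stated confidence and number of requests. If an unsuccessful run produces a simplex outside $\cX$, return $T$ instead.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aaronson S (2018) Shadow tomography of quantum states. \emph{Proc.\ STOC}.

Agarwal A, Bartlett PL, Ravikumar P, Wainwright MJ (2012) Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans.\ Inform.\ Theory} 58(5).

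arXiv:2612.49354. Provably superpolynomial quantum speedup for noisy hidden shift via partial trace Pauli filtering. Preprint.

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. \emph{J.\ Comput.\ System Sci.} 74(1).

Babbush R, McClean JR, Newman M, Gidney C, Boixo S, Neven H (2021) Focus beyond quadratic speedups for error-corrected quantum advantage. \emph{PRX Quantum} 2.

B\u adescu C, O'Donnell R (2021) Improved quantum data analysis. \emph{Proc.\ STOC}.

Belovs A (2019) Quantum algorithms for classical probability distributions. \emph{Proc.\ ESA}.

Bennett CH, Bernstein E, Brassard G, Vazirani U (1997) Strengths and weaknesses of quantum computing. \emph{SIAM J.\ Comput.} 26(5).

Brassard G, H\o yer P, Mosca M, Tapp A (2002) Quantum amplitude amplification and estimation. \emph{Contemp.\ Math.} 305.

Cao H, Hu JQ, Hu M, Wang Q (2026) Beyond classical minimax rates: Quantum sampling in gradient-based simulation optimization. arXiv:2611.32004.

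Chatterjee S, Duchi J, Lafferty J, Zhu Y (2016) Local minimax complexity of stochastic convex optimization. \emph{Proc.\ NeurIPS}.

Chen F, Foster DJ, Han Y, Qian J, Rakhlin A, Xu Y (2024) Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.

Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. \emph{Ann.\ Statist.} 19(2).

Ettinger M, H\o yer P, Knill E (2004) The quantum query complexity of the hidden subgroup problem is polynomial. \emph{Inform.\ Process.\ Lett.} 91(1).

Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: Gradient descent without a gradient. \emph{Proc.\ SODA}.

Gavinsky D, Roetteler M, Roland J (2011) Quantum algorithm for the Boolean hidden shift problem. \emph{Proc.\ COCOON}.

Glasserman P, Yao DD (1992) Some guidelines and guarantees for common random numbers. \emph{Management Sci.} 38(6).

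Hu M, Hu JQ (2026) Rate-optimal quantum discrete simulation optimization. arXiv:2610.03360.

Juditsky AB, Nemirovski AS (2009) Nonparametric estimation by convex programming. \emph{Ann.\ Statist.} 37(5A).

Kleinman NL, Spall JC, Naiman DQ (1999) Simulation-based optimization with stochastic approximation using common random numbers. \emph{Management Sci.} 45(11).

Kothari R, O'Donnell R (2023) Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{Proc.\ SODA}.

Luo B, Liu C, Allcock J, Zhang S, Lui JCS (2026) Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492.

Nayak A, Wu F (1999) The quantum query complexity of approximating the median and related statistics. \emph{Proc.\ STOC}.

Polyak BT, Tsybakov AB (1990) Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems Inform.\ Transmission} 26(2).

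Polyanskiy Y, Wu Y (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Renegar J (2016) ``Efficient'' subgradient methods for general convex optimization. \emph{SIAM J.\ Optim.} 26(4).

Sidford A, Zhang C (2023) Quantum speedups for stochastic optimization. \emph{Proc.\ NeurIPS}.

Simon DR (1997) On the power of quantum computation. \emph{SIAM J.\ Comput.} 26(5).

Zhang H, Wu W, Zhang C, Li Y, Zheng C, Fang C, Li H, Lin Z (2026) Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
\par}
\end{document}
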